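# Per-Example Gradient Regularization Overfits Its Own Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-example gradient regularization (PEGR) penalizes the squared norms of the individual loss gradients. Meng, Cao and Zou (2023) showed that it keeps a two-layer convolutional network from memorizing noise when the dimension $d$ exceeds the square of the sample size $n$. We ask whether the penalty itself generalizes, and what happens as $n$ grows. For the same network with isotropic noise, we prove that the filters evade a strong penalty by turning away from every training noise patch. They can do this for at most $2d$ patches. If $n/d\to\alpha<2$, the squared cosine between the learned filters and the signal tends to $1-\alpha/2$, at every fixed signal-to-noise ratio. For a sufficiently strong penalty the training loss tends to zero and we compute the exact test error, which approaches $1/4$ as $\alpha\uparrow2$. If $\alpha>2$, the same algorithm with the same hyperparameters sends all weights to zero.

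## 1 Introduction

Gradient regularization adds the squared norm of the loss gradient to the training objective (Barrett and Dherin, 2021). Its per-example version, PEGR, arises from the implicit regularization of stochastic gradient descent (Smith et al., 2021). It is closely related to sharpness-aware minimization, or SAM (Foret et al., 2021).

Meng et al. (2023) analyzed PEGR for a two-layer convolutional neural network (CNN) on data with one signal patch and one noise patch. They proved that it lets the signal grow while the response to the training noise stays small. Their analysis takes $d\gg n^2$ and, for simplicity, makes the noise exactly orthogonal to the signal.

The penalty, however, is an average over the training set, and a network can overfit it as it can any other empirical average. A small response to the training noise may mean that the network ignores noise. It may also mean that the network has learned where the training noise lies. This suggests a question: *does the penalty generalize, and does PEGR improve with more data?*

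We show that for strong penalties both answers are negative once the orthogonality simplification is removed. Our contributions are as follows.

1. We identify what PEGR learns when $n/d\to\alpha<2$. The filters align with the projection of the signal onto the cone of vectors that no training noise patch activates. Their squared cosine with the signal tends to $1-\alpha/2$.
2. We follow gradient descent from random initialization to vanishing training loss, without switching the penalty off, and obtain the exact limiting test error. The penalty tends to zero on the training set and diverges on fresh data.
3. We prove that $n=2d$ is a sharp capacity. Beyond it the weights decay geometrically, and their directions are uncorrelated with the signal at almost all iterations.

Sections 2 and 3 give the setting and results. Section 4 states the main steps of the proof, and Section 5 concludes. Full proofs are in the appendices.

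### 1.1 Additional related work

**Regularization in signal-noise models.** The data model is due to Cao et al. (2022). Kou et al. (2023) use its isotropic version. Besides Meng et al. (2023), the closest results are those of Chen et al. (2023) for SAM and Huang et al. (2025) for label noise gradient descent. All three bound the error of the regularized method from above when $d\gg n^2$. We obtain exact asymptotics for $n$ proportional to $d$.

**Inactive neurons and flatness.** SAM is known to shrink and prune activations (Andriushchenko et al., 2023; Baek et al., 2024). Flat networks that generalize poorly have been constructed from rarely active neurons (Wen et al., 2023; Liang et al., 2025, 2026). The idea that inactivity defeats a flatness criterion comes from those works. Here we prove that training finds such filters, and we determine their direction and the sample size at which they cease to exist.

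**Capacity and sample size.** That $n$ random half-spaces through the origin stop intersecting at $n=2d$ is classical (Wendel, 1962; Cover, 1965). The value $1-\alpha/2$ is the normalized statistical dimension of their intersection (Amelunxen et al., 2014; Godland et al., 2022). More data can also hurt near an interpolation peak (Nakkiran, 2019). The failure proved here persists for every $\alpha>2$.

### 1.2 Notation

We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$, entrywise. The standard normal distribution function is $\Phi$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ depend only on the constants in Condition 3.1. The symbol $\tilde O$ hides powers of $\log d$.

## 2 Problem Setting

**Definition 2.1 (Data model).** Fix $\mu\in\mathbb R^d$. Draw $y$ uniformly from $\{\pm1\}$ and, independently, $\xi\sim N(0,\sigma_p^2I_d)$. The input $x$ consists of the patches $y\mu$ and $\xi$, in either order.

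Meng et al. (2023) delete the component of $\xi$ along $\mu$. Keeping it is our only change to their model.

**Two-layer CNN.** The network has filters $w_{j,r}\in\mathbb R^d$ and output
$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\langle w_{j,r},y\mu\rangle_+^2+\langle w_{j,r},\xi\rangle_+^2\big].$$
Let $\ell(z)=\log(1+e^{-z})$. Given $n$ independent examples, define
$$L_S(W)=\frac1n\sum_i\ell(y_if(W,x_i)),\qquad R_S(W)=\frac\lambda{2n}\sum_i\|\nabla_W\ell(y_if(W,x_i))\|_F^2 .$$
Their population versions are $L_D$ and $R_D$. We initialize with independent $N(0,\sigma_0^2)$ entries and run
$$W^{(t+1)}=W^{(t)}-\eta\nabla(L_S+R_S)(W^{(t)}),$$
taking the derivative of $z_+$ at zero to be zero.

**The inactive cone.** Let $\hat\mu=\mu/\|\mu\|$ and
$$\mathcal K=\{w:\langle w,\xi_i\rangle\le0\text{ for all }i\},\qquad u_j=\Pi_{\mathcal K}(j\hat\mu),$$
where $\Pi_{\mathcal K}$ is Euclidean projection. With exactly orthogonal noise $u_j=j\hat\mu$, which hides the effect studied here.

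## 3 Main Results

**Condition 3.1.** Fix $\alpha,s>0$, $\epsilon\in(0,1/4)$ and $C_0\ge3$. Suppose that:

1. $n/d\to\alpha$ and $\|\mu\|/\sigma_p=s$.
2. The effective penalty $\kappa=\lambda\sigma_p^2d/m$ satisfies $d^\epsilon\le\kappa\le d^{1-\epsilon}$.
3. $d^{-C_0}\le\sigma_0\sigma_p\le d^{-2}$.
4. $\eta=o(m/(\kappa\sigma_p^2))$.
5. $m\to\infty$ and $m\le d^{C_0}$.

The choice $\lambda=\sigma_p^{-1}d^{-1/2}$ of Meng et al. gives $\kappa=\sigma_p\sqrt d/m$. For polylogarithmic width and $\sigma_p=1$, this satisfies item 2. For $\sigma_p=d^{1/10}$ and small $\epsilon$, it also satisfies the stronger hypothesis in part 2 of the next theorem.

We measure time by $\tau=\hat\eta t$, where $\hat\eta=\eta\|\mu\|^2/m$. For $\alpha<2$ put $\chi=1-\alpha/2$, and let $\varrho\in[-1,1]$ solve
$$\varrho=-\chi+(1-\chi)\,\mathsf k(\varrho),\qquad \mathsf k(\varrho)=\frac{\sqrt{1-\varrho^2}+\varrho(\pi-\arccos\varrho)}\pi. \tag{3.1}$$
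Here $\mathsf k$ is the arc-cosine kernel (Cho and Saul, 2009). The solution is unique because $0\le\mathsf k'\le1$. For standard Gaussians $G,G'$ with correlation $\varrho$, define
$$\mathrm{Err}(\alpha,s)=\mathbb P\big((G')_+^2>G_+^2+\chi s^2\big).$$

**Theorem 3.2 (Below capacity).** Under Condition 3.1 with $\alpha<2$, the following hold w.h.p.

1. Let $T_1$ be the first iteration with $\max_{j,r}\sigma_p\|w_{j,r}\|\ge d^{-\epsilon}\min\{1,\kappa/\sqrt d\}$. Then $\hat\eta T_1=O(\log d)$. For all $t\le T_1$, every filter with $\sigma_p\|w_{j,r}^{(t)}\|\ge1/d$ satisfies
$$\bigg\|\frac{w_{j,r}^{(t)}}{\|w_{j,r}^{(t)}\|}-\frac{u_j}{\|u_j\|}\bigg\|=o(1),\qquad \cos^2(w_{j,r}^{(t)},\mu)=1-\frac\alpha2+o(1). \tag{3.2}$$
2. If $\kappa\ge d^{1/2+\epsilon}$, then (3.2) holds for such filters at all times $\tau\le\log^{C_0}d$. Moreover, for $\log^2d\le\tau\le\log^{C_0}d$,
$$L_S(W^{(t)})=O(1/\tau),\qquad R_S(W^{(t)})=o(1),\qquad R_D(W^{(t)})\ge c\kappa,$$
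$$\mathbb P_{(x,y)}\big(yf(W^{(t)},x)<0\big)=\mathrm{Err}(\alpha,s)+o(1).$$

The next corollary describes this learning curve. For comparison, the ideal filters $w_{j,r}=j\mu$ have test error $\Phi(-s)$.

**Corollary 3.3.** For every $s>0$,
$$\lim_{\alpha\downarrow0}\mathrm{Err}(\alpha,s)=\Phi(-s),\qquad\lim_{\alpha\uparrow2}\mathrm{Err}(\alpha,s)=\tfrac14 .$$
If $\alpha\le2\pi/(1+\pi)$, then $\frac12\Phi(-s\sqrt{1-\alpha/2})\le\mathrm{Err}(\alpha,s)\le\Phi(-s\sqrt{1-\alpha/2})$.

With few examples PEGR thus matches the ideal filters, in line with Meng et al. At $s=4$, adding examples raises its error from about $3\times10^{-5}$ to $1/4$. Past that point learning stops.

**Theorem 3.4 (Above capacity).** Under Condition 3.1 with $\alpha>2$, the following hold w.h.p.

1. For all $j,r,t$, we have $\|w_{j,r}^{(t)}\|\le e^{-c\kappa\tau}\|w_{j,r}^{(0)}\|$. Both $L_S(W^{(t)})$ and $L_D(W^{(t)})$ equal $\log2+o(1)$, uniformly in $t$.
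2. The average of $\cos^2(w_{j,r}^{(t)},\mu)$ over a window of at least $1/\hat\eta$ consecutive iterations is $o(1)$, uniformly over filters and windows.

**Remark 3.5.** The conditions on $\lambda,\eta,\sigma_0,m$ do not involve $n$. For large $s$ and $\kappa\ge d^{1/2+\epsilon}$, a run that learns nothing from $3d$ examples therefore becomes accurate if nine tenths of them are discarded.

## 4 Overview of Proof Technique

Dividing the data by $\sigma_p$ and multiplying the weights by $\sigma_p$ replaces $(\lambda,\eta,\sigma_0)$ by $(\lambda\sigma_p^2,\eta\sigma_p^2,\sigma_0\sigma_p)$. So we assume $\sigma_p=1$ from now on. Let $X$ be the matrix with rows $X_i=\xi_i/\sqrt d$.

### 4.1 Why does more data hurt PEGR?

For a filter $w=w_{j,r}$, write $h=\langle w,j\hat\mu\rangle$ and $z=Xw$. Define
$$M_j=\frac{s^2}m\sum_r\big[(h_{j,r})_+^2-(h_{-j,r})_-^2\big],\qquad P_j=\frac1{1+e^{M_j}},$$
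$$U=\frac dm\sum_{j,r}\|(z_{j,r})_+\|^2,\qquad B=\frac1m\sum_{j,r}\|w_{j,r}\|^2 .$$
Thus $M_j$ is the signal's contribution to the margin of class $j$, and $U$ is the total response to all training noise. Call $W$ *regular* if
$$U\le d^{-\epsilon},\qquad B\le\log d,\qquad \min_jP_j\ge\underline P:=\log^{-2C_0}d .$$
Put $D=\mathrm{diag}(P_{y_i}^2)$ and $\omega=4\kappa d/(ns^2)$. Then $\omega=\Theta(\kappa)$ and $\hat\eta\omega=o(1)$.

**Lemma 4.1.** There is $\delta=\tilde O(d^{-\epsilon})$ such that w.h.p., at every regular iterate,
$$w^{(t+1)}=w+\hat\eta\,(g\,j\hat\mu-F+\zeta),\qquad g=P_jh_++P_{-j}h_-,\qquad F=\omega X^\top Dz_+,$$
where $\|\zeta\|\le\delta(|h|+\omega\|z_+\|)$. Moreover, $|\log P_j^{(t+1)}-\log P_j^{(t)}|\le\hat\eta\omega\delta$.

The loss pushes the filter along $j\hat\mu$. The penalty exerts a much stronger force $F$, which vanishes on $\mathcal K$. The filter therefore slides along the boundary of $\mathcal K$ in the direction $u_j$. Each new example shrinks the cone, and the next lemma measures the cost.

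**Lemma 4.2.** If $\alpha<2$, then $\|u_j\|^2\to\chi$ and $\langle u_{+1},u_{-1}\rangle\to\chi\varrho$ in probability.

### 4.2 A two-stage analysis of Theorem 3.2

For each filter define
$$\Gamma^{(t)}=\hat\eta\sum_{t'<t}g^{(t')},\qquad Z=\|D^{1/2}z_+\|,\qquad E=\frac{h_+^2}2-\frac{\omega Z^2}{2P_j}.$$
The following estimates apply in both stages.

**Proposition 4.3.** Let $\alpha<2$. W.h.p., whenever $W^{(0)},\dots,W^{(T-1)}$ are regular, the following hold for all filters and all $t\le T$.

1. $\|w^{(t)}-\Gamma^{(t)}u_j\|\le2\|w^{(0)}\|+d^{-\epsilon/3}\Gamma^{(t)}$.
2. $U^{(t)}=\tilde O(d^{-2}+dB^{(t)}/\kappa^2)$.
3. If $t<T$ and $E^{(t)}>0$, then $E^{(t+1)}\ge(1+\chi\hat\eta P_j^{(t)})E^{(t)}$.

**Stage 1.** The penalty first drives the filters toward $\mathcal K$. Each class needs a filter that ends this stage with $E>0$. This is delicate for $\alpha\ge1$, where the noise patches span essentially the whole space. If all filters were driven to the same direction, only one class would learn. We exclude this by showing that each filter remembers its initialization.

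**Lemma 4.4.** Let $\alpha<2$. There are $c_1,\gamma_0,\theta_0>0$, depending only on $\alpha$, with the following property. Fix $\gamma\le\gamma_0$ and an integer $t\ge\theta_0/\gamma$. Let $a^0\sim N(0,I_d)$ be independent of $X$, and set $a^{k+1}=a^k-\gamma X^\top(Xa^k)_+$. Then $\langle a^t,a^0\rangle\ge c_1d$ w.h.p.

**Proposition 4.5.** Let $\alpha<2$. There is $t_0$ with $\hat\eta t_0=o(1)$ such that w.h.p. all filters have norm at most $4d^{-3/2}$ up to time $t_0$, and each class has a filter with $E^{(t_0)}\ge\sigma_0^2$.

**Stage 2.** These filters grow geometrically until the margins are of order one. Afterwards both margins grow like $\log\tau$. On a fresh example the network then acts as two neurons of equal norm, with directions $u_{\pm1}$, and Lemma 4.2 gives the test error.

### 4.3 Analysis of Theorem 3.4

For $\alpha>2$ every direction is penalized, so the weights decay. Their directions approximately follow gradient descent on the quotient $Q(a)=\|(Xa)_+\|^2/\|a\|^2$. Although $Q$ is nonconvex, we can control all of its approximate critical points.

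**Lemma 4.6.** Let $\alpha>2$. For each $\beta>0$ there is $\nu>0$ such that w.h.p. every unit vector $a$ with $\|\nabla Q(a)\|\le\nu$ satisfies $|\langle a,\hat\mu\rangle|<\beta$.

## 5 Conclusion and Future Work

With isotropic noise, a strong per-example penalty is satisfied by fitting the filters to the individual training noise patches. Each example costs $1/(2d)$ of the squared correlation with the signal, and none is left at $n=2d$.

Several cases remain open. The alignment law and the threshold are proved throughout $d^\epsilon\le\kappa\le d^{1-\epsilon}$, but the test error formula is proved only for $\kappa\ge d^{1/2+\epsilon}$. We do not treat bounded $\kappa$, the point $\alpha=2$, or the sign of the vanishing output above capacity. It would also be useful to know whether the gap between $R_S$ and $R_D$ can guide the choice of $\lambda$ in deeper networks.

## A Concentration inequalities and the inactive cone

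**Lemma A.1.** W.h.p., $\|X\|\le C$, all $\|X_i\|^2=1+\tilde O(d^{-1/2})$, both class proportions are $\frac12+\tilde O(d^{-1/2})$, and all $\|w_{j,r}^{(0)}\|\le2\sigma_0\sqrt d\le2d^{-3/2}$. In addition,
$$\alpha<2:\quad\|X^\top\theta\|\ge c\|\theta\|\ \text{ for all }\theta\ge0, \tag{A.1}$$
$$\alpha>2:\quad\|(Xa)_+\|\ge c\|a\|\ \text{ for all }a. \tag{A.2}$$
The bound on $\|X\|$, (A.1) and (A.2) fail with probability at most $e^{-cd}$.

*Proof.* The first claims are standard. For closed subsets $S,T$ of unit spheres and a standard Gaussian matrix $\mathsf G$, Gordon's inequality (1988) states that
$$\mathbb E\min_{p\in S}\max_{q\in T}\langle p,\mathsf Gq\rangle\ge\mathrm{gw}(T)-\mathrm{gw}(S),$$
where $\mathrm{gw}$ is Gaussian width. The sphere in $\mathbb R^d$ has width $(1+o(1))\sqrt d$. The nonnegative part of the sphere in $\mathbb R^n$ has width $(1+o(1))\sqrt{n/2}$. Apply the inequality to these two sets in either order. The min-max is $1$-Lipschitz in $\mathsf G$, so Gaussian concentration gives (A.1) and (A.2). ∎

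Deterministic arguments below take place on this event. We record two consequences.

First, Moreau's decomposition gives
$$j\hat\mu=u_j+X^\top\theta_j,\qquad\theta_j\ge0,\qquad Xu_j\le0,\qquad\langle\theta_j,Xu_j\rangle=0. \tag{A.3}$$
Hence $\langle u_j,j\hat\mu\rangle=\|u_j\|^2$. If $\alpha<2$, then $\|\theta_j\|\le C$ by (A.1).

Second, let $\Lambda$ be diagonal with entries in $[\underline\Lambda,2]$, where $\underline\Lambda>0$, and let $\gamma\le1/(2\|X\|^2)$. The map $\Psi(w)=w-\gamma X^\top\Lambda(Xw)_+$ is a gradient step for the convex, $2\|X\|^2$-smooth function $\frac12\|\Lambda^{1/2}(Xw)_+\|^2$. It is therefore nonexpansive and fixes $0$. If $\alpha<2$, the descent lemma and (A.1) give
$$\|\Lambda^{1/2}(X\Psi(w))_+\|\le(1-c\gamma\underline\Lambda)\,\|\Lambda^{1/2}(Xw)_+\|. \tag{A.4}$$

*Proof of Lemma 4.2.* We approximate the solution of a convex program by message passing, as in Bayati and Montanari (2012). By rotational invariance, take $\hat\mu=\mathbf 1/\sqrt d$. Start from independent $a_{\pm1}^0\sim N(0,\chi I_d)$ and $v_j^{-1}=0$, and iterate
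$$v_j^k=Xa_j^k+(v_j^{k-1})_+,\qquad a_j^{k+1}=j\chi\mathbf 1-X^\top(v_j^k)_++\tfrac\alpha2a_j^k .$$

For this iteration, the state evolution theorem (Javanmard and Montanari, 2013; Gerbelot and Berthier, 2023) says the following. Over any fixed number of steps, the empirical law of the coordinates of $(v_j^k)_{j,k}$ converges in probability, in Wasserstein-2 distance, to that of a centered Gaussian family $(V_j^k)$ with covariances $\lim\langle a_j^k,a_{j'}^l\rangle/d$. The coordinates of $(j\chi\mathbf 1-a_j^{k+1})_{j,k}$ converge likewise to a centered Gaussian family with covariances $\alpha\,\mathbb E(V_j^k)_+(V_{j'}^l)_+$.

Since $\chi^2+\alpha\chi/2=\chi$, induction gives $\|a_j^k\|^2/d\to\chi$. Standard Gaussians with correlation $\rho$ satisfy $2\mathbb E\,G_+G'_+=\mathsf k(\rho)$. So when $k$ and $l$ both increase by one, the limiting correlation of $a_j^k$ and $a_{j'}^l$ is updated by the contraction
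$$\rho\mapsto jj'\chi+(1-\chi)\mathsf k(\rho).$$
As $k\to\infty$, the correlation of $a_{+1}^k$ and $a_{-1}^k$ therefore tends to $\varrho$, and that of $a_j^k$ and $a_j^{k+1}$ tends to $1$. Hence w.h.p. $\|a_j^{k+1}-a_j^k\|+\|v_j^k-v_j^{k-1}\|\le\iota_k\sqrt d$, where $\iota_k\to0$.

Put $a=a_j^k/\sqrt d$ and $\theta'=(v_j^k)_+/(\chi\sqrt d)\ge0$. The iteration gives
$$\|a-j\hat\mu+X^\top\theta'\|+\|(Xa)_+\|+|\langle\theta',Xa\rangle|\le C\iota_k .$$
Together with (A.3), this yields
$$\|a-u_j\|^2\le\langle Xa-Xu_j,\theta_j-\theta'\rangle+C\iota_k\le C'\iota_k .$$
Let $d\to\infty$ and then $k\to\infty$. ∎

## B Calculation of the gradient

*Proof of Lemma 4.1.* Let $p_i=1/(1+e^{y_if(W,x_i)})$ and $N_i=\|\nabla_Wf(W,x_i)\|_F^2$. For the filter $w=w_{j,r}$, set
$$H_i=s^2\mathbb 1\{jy_ih>0\}\hat\mu\hat\mu^\top+d\,\mathbb 1\{z_i>0\}X_iX_i^\top,$$
$$\phi_i=H_iw=s^2(jy_ih)_+y_i\hat\mu+d(z_i)_+X_i .$$
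Then $\nabla_wf(W,x_i)=2j\phi_i/m$ and $\nabla_wN_i=8H_i\phi_i/m^2$. Since $R_S=\frac\lambda{2n}\sum_ip_i^2N_i$,
$$\frac{w^{(t+1)}-w}{\hat\eta}=\frac2{ns^2}\sum_i\Big[jy_iq_i\phi_i-\frac{2\kappa}dp_i^2H_i\phi_i\Big],\qquad q_i=p_i+\lambda p_i^2(1-p_i)N_i .$$
Expanding, the right side equals
$$\frac2n\sum_iq_i(jy_ih)_+\,j\hat\mu-\omega\sum_i\Big(p_i^2\|X_i\|^2-\frac{jy_iq_i}{2\kappa}\Big)(z_i)_+X_i+O\Big(\frac\kappa d(|h|+\|z_+\|)\Big). \tag{B.1}$$
The remainder collects the three terms of $H_i\phi_i$ that contain $\hat\mu$. Up to factors $O(\kappa/d)$, their sums have the forms $h\hat\mu$, $hX^\top\Lambda'X\hat\mu$ and $\langle X\hat\mu,\Lambda''z_+\rangle\hat\mu$, with bounded diagonal matrices $\Lambda',\Lambda''$.

Write $U=\sum_iU_i$, where $U_i=\frac1m\sum_{j,r}\langle w_{j,r},\xi_i\rangle_+^2$. Then $|y_if(W,x_i)-M_{y_i}|\le U_i$, and
$$p_i=P_{y_i}e^{O(U_i)},\qquad\lambda N_i\le C\kappa(B/d+U_i). \tag{B.2}$$
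At a regular iterate, both $\frac1n\sum_i\lambda N_i$ and $\max_iq_i/\kappa$ are thus $\tilde O(d^{-\epsilon})$. Substituting into (B.1) and using Lemma A.1 gives the stated update.

Finally, the root mean square displacement of the filters is at most $C\hat\eta(\sqrt B+\omega\sqrt{U/d})=\hat\eta\omega\,\tilde O(d^{-\epsilon})$. Since $B\le\log d$, the change in $M_j$ obeys a bound of the same form. So does the change in $\log P_j$, which is $1$-Lipschitz in $M_j$. ∎

We also need a finer estimate near the origin. If all filters have norm at most $4d^{-3/2}$, then $W$ is regular, $p_i=\frac12+O(d^{-2})$ and $q_i=\frac12+O(\kappa d^{-2})$. Define
$$\bar\gamma=\hat\eta\omega/4=o(1),\qquad\Lambda_j=\mathrm{diag}(\|X_i\|^2-jy_i/\kappa)=I+o(1),$$
and $\Psi_j(w)=w-\bar\gamma X^\top\Lambda_j(Xw)_+$. Then (B.1) gives
$$\|w^{(t+1)}-\Psi_j(w)\|\le C\hat\eta\,(|h|+\omega\|w\|/d). \tag{B.3}$$

## C Analysis below capacity

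### C.1 Properties common to both stages

*Proof of Proposition 4.3.* At regular iterates, $\underline P|h|\le g\le|h|$ and $\underline P\|z_+\|\le Z\le\|z_+\|$.

Apply (A.4) to the step $-\hat\eta F$. By Lemma 4.1, the rest of the update adds at most $C\hat\eta(|h|+\delta\omega Z/\underline P)$ to $Z$, and updating $D$ multiplies $Z$ by at most $e^{\hat\eta\omega\delta}$. With $\omega'=c\underline P^2\omega$, we obtain
$$Z^{(t+1)}\le(1-\hat\eta\omega')Z^{(t)}+C\hat\eta|h^{(t)}|. \tag{C.1}$$
Summing this inequality gives
$$\hat\eta\sum_{t'<t}\big(|h^{(t')}|+\omega\|z_+^{(t')}\|\big)=\tilde O(\|w^{(0)}\|+\Gamma^{(t)}). \tag{C.2}$$
The left side bounds the length of the trajectory up to a constant. So $\max_{t'\le t}\|w^{(t')}\|$ is also $\tilde O(\|w^{(0)}\|+\Gamma^{(t)})$.

*Part 1.* Let $\Delta=w-\Gamma u_j$ and $v=X^\top\theta_j$. Then $\Delta^{(t+1)}=\Delta+\hat\eta(gv-F)+\hat\eta\zeta$. By (A.3),
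$$\langle\Delta,v\rangle=\langle z,\theta_j\rangle\le CZ/\underline P,\qquad\langle\Delta,F\rangle\ge\langle w,F\rangle=\omega Z^2 .$$
Using $\hat\eta\omega=o(1)$ and then maximizing over $Z$,
$$\|\Delta+\hat\eta(gv-F)\|^2-\|\Delta\|^2\le\hat\eta(CgZ/\underline P-\omega Z^2)+2\hat\eta^2g^2\le\tilde O(1/\omega)\,\hat\eta g^2 .$$
Induction on $t$ gives
$$\|\Delta^{(t)}\|\le\Big(\|w^{(0)}\|^2+\tilde O(1/\omega)\,\hat\eta\sum_{t'<t}(g^{(t')})^2\Big)^{1/2}+\hat\eta\sum_{t'<t}\|\zeta^{(t')}\| .$$
By (C.2) and $g\le\|w\|$, this is at most $\|w^{(0)}\|+\tilde O(d^{-\epsilon/2})(\|w^{(0)}\|+\Gamma^{(t)})$. Part 1 follows.

*Part 2.* By (C.1), $Z^{(t)}\le Z^{(0)}+C\max_{t'<t}|h^{(t')}|/\omega'$. Hence $\|z_+^{(t)}\|=\tilde O(\|w^{(0)}\|+\Gamma^{(t)}/\kappa)$. Part 1 and Lemma 4.2 give $\Gamma^{(t)}\le C(\|w^{(t)}\|+\|w^{(0)}\|)$. Square and sum over filters.

*Part 3.* Suppose $E>0$, so that $h>0$ and $g=P_jh$. Let $V=g\,j\hat\mu-F$. With $P_{\pm1}$ held fixed, $V=P_j\nabla_wE$. Since $\langle F,u_j\rangle\le0$, we have $\|V\|\ge g\|u_j\|$. Thus $g+\|F\|\le C\|V\|$, and (A.1) gives
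$$|h|+\omega\|z_+\|=\tilde O(\|V\|),\qquad\|\zeta\|=o(\|V\|).$$

The function $E$ is a convex function minus a $(C\omega/P_j)$-smooth one. So with $P_{\pm1}$ fixed, one step increases it by at least $(1-o(1))\hat\eta\|V\|^2/P_j$. Updating $P_{\pm1}$ changes it by at most
$$C\hat\eta\delta\,\omega^2\|z_+^{(t+1)}\|^2/P_j=o(1)\,\hat\eta\|V\|^2/P_j .$$
The total increase is at least $(1-o(1))\hat\eta P_j\chi h^2$, and $h^2\ge2E$. ∎

### C.2 Stage 1: Entering the inactive cone

*Proof of Lemma 4.4.* Constants in this proof depend only on $\alpha$. Let $z^k=Xa^k$ and $A_k=\mathrm{diag}(\mathbb 1\{z_i^k>0\})$. Define
$$J_k=(I-\gamma X^\top A_{t-1}X)\cdots(I-\gamma X^\top A_kX),\qquad J_t=I,\qquad\varphi_k=\tfrac1d\operatorname{tr}J_k .$$
Outside an event of probability $e^{-cd}$, Lemma A.1 and (A.4) give
$$|\varphi_k|\le1,\qquad\|a^k\|^2\le2d,\qquad\|z_+^k\|\le Ce^{-c\gamma k}\sqrt d. \tag{C.3}$$
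All quantities below are polynomially bounded in $d$, $\|X\|$ and $\|a^0\|$. The exceptional event therefore contributes $o(1)$ to expectations.

*Step 1: positivity of the traces.* We claim that
$$-o_P(1)\le\varphi_k\le e^{C\gamma k}\varphi_0+o_P(1). \tag{C.4}$$
We use Gaussian conditioning (Bolthausen, 2014), as Yang (2020) does for activation masks. Condition on all the vectors $a^k$ and $z^k$. They amount to $O(t)$ adaptively chosen products of $X$ or $X^\top$ with a vector. Conditionally, $X$ has the law of an independent copy $\tilde X$ plus a matrix of rank $O(t)$, and the $A_k$ are fixed. Replacing $X$ by $\tilde X$ in $J_k$ thus changes $\varphi_k$ by $o_P(1)$.

Group the rows by their activation history $b\in\{0,1\}^t$, and let $Y_b=\sum_{i\text{ in group }b}\tilde X_i\tilde X_i^\top$. By passing to subsequences, it suffices to treat deterministic groups with converging proportions. Independent Wishart matrices are asymptotically free (Voiculescu, 1991). That is, normalized traces of polynomials in the $Y_b$ converge to the moments of freely independent Marchenko–Pastur variables $\mathsf y_b$.

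Represent $-\mathsf y_b$ by its Jacobi matrix, in the basis of its orthonormal polynomials. This matrix has nonnegative off-diagonal entries. In the free product of these representations, with its basis of reduced words, $-\mathsf y_b$ acts as that matrix tensored with an identity. So all the $-\mathsf y_b$ have nonnegative off-diagonal entries in a common basis. Moments are the diagonal entries at the empty word $\emptyset$.

The operator $\mathsf T_l=1-\gamma\sum_{b:b_l=1}\mathsf y_b$ has spectrum in $[1-C\gamma,1]$. For small $\gamma_0$, all its entries are therefore nonnegative, and
$$(\mathsf T_{t-1}\cdots\mathsf T_0)_{\emptyset\emptyset}\ge(\mathsf T_{t-1}\cdots\mathsf T_k)_{\emptyset\emptyset}\,(1-C\gamma)^k\ge0 .$$
This proves (C.4).

*Step 2: integration by parts.* Stein's identity in $a^0$ gives $\mathbb E\langle a^t,a^0\rangle/d=\mathbb E\varphi_0$. Let $\rho\ge0$ be any subsequential limit of this quantity, and work along that subsequence. Next,
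$$\frac{\partial a^t}{\partial X_i}=-\gamma\sum_{k<t}J_{k+1}\big[(z_i^k)_+I+\mathbb 1\{z_i^k>0\}X_i(a^k)^\top\big].$$
Stein's identity in each row gives
$$-\mathbb E\langle\mathbf 1,z^t\rangle=\gamma\sum_{k<t}\mathbb E\Big[\varphi_{k+1}\|z_+^k\|_1+\tfrac1d\langle a^k,J_{k+1}X^\top A_k\mathbf 1\rangle\Big],$$
and the second term in the bracket is $O(1)$.

Bounding a minimum by a weighted geometric mean shows that, for $x\ge0$,
$$\gamma\sum_{k\ge0}\min\{e^{-c\gamma k},xe^{C\gamma k}\}\le C'x^{c'}. \tag{C.5}$$
Since $\|z^t\|_1=-\langle\mathbf 1,z^t\rangle+2\|z_+^t\|_1$, (C.3)–(C.5) imply
$$\mathbb E\|z^t\|_1/d\le C(\rho^{c'}+e^{-c\gamma t})+o(1). \tag{C.6}$$

*Step 3: $\rho$ cannot be small.* Let $a^{k,-i}$ be the iteration with row $i$ deleted. Nonexpansiveness gives $\|a^k-a^{k,-i}\|\le C\gamma\sum_{l<k}(z_i^l)_+$. Therefore
$$(z_i^k)_+\le|\langle X_i,a^{k,-i}\rangle|+C\gamma\sum_{l<k}(z_i^l)_+ .$$
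The inner product is conditionally Gaussian with variance $\|a^{k,-i}\|^2/d$. By Gronwall's inequality, $(z_i^k)_+$ has $L^4$ norm at most $Ce^{C\gamma k}$. Hölder's inequality, the bound $\|\cdot\|_{L^{4/3}}\le\|\cdot\|_{L^1}^{1/2}\|\cdot\|_{L^2}^{1/2}$ and (C.3) now give
$$\tfrac1d\mathbb E|\langle z_+^k,z^t\rangle|\le C\min\big\{e^{-c\gamma k},\,e^{C\gamma k}(\mathbb E\|z^t\|_1/d)^{1/2}\big\}+o(1).$$

On the other hand, $\langle a^k,\Pi_{\mathcal K}a^0\rangle$ is nondecreasing in $k$. So $\|a^t\|^2\ge\|\Pi_{\mathcal K}a^0\|^2=(\chi+o_P(1))d$, by Lemma 4.2. Take expectations in the identity
$$\|a^t\|^2=\langle a^t,a^0\rangle-\gamma\sum_{k<t}\langle z_+^k,z^t\rangle$$
and apply (C.5) and (C.6). We obtain
$$\chi\le\rho+C(\rho^{c'}+e^{-c\gamma t})^{c''}.$$
For large $\theta_0$ this forces $\rho\ge2c_1$, with $c_1>0$ independent of $\gamma$ and $t$. Finally, for fixed $t$ the Gaussian Poincaré inequality shows that $\langle a^t,a^0\rangle/d$ has variance $O(1/d)$. ∎

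*Proof of Proposition 4.5.* Take $t_0=\lceil\log^2d/(\hat\eta\omega')\rceil$. Then $\hat\eta t_0=\tilde O(1/\omega)$ and $\bar\gamma t_0\to\infty$. By (B.3), each step multiplies $\|w\|$ by at most $1+C\hat\eta$. So $\|w^{(t)}\|\le2\|w^{(0)}\|$ for $t\le t_0$.

Fix a class $j$ and a constant $m_0$, and consider the filters $r\le m_0$. Define reference iterates $\bar w^{(t+1)}=\Psi_j(\bar w^{(t)})$ with $\bar w^{(0)}=w^{(0)}$, and put $\bar h=\langle\bar w,j\hat\mu\rangle$. These iterates do not involve $\mu$, and their joint law is rotationally invariant, also on the event of Lemma A.1. On that event $\mathbb E|\bar h^{(t)}|\le C\sigma_0$, so
$$\hat\eta\sum_{t<t_0}|\bar h^{(t)}|=O_P(\hat\eta t_0\sigma_0).$$
Let $\mathcal D=\max_{t\le t_0}\|w^{(t)}-\bar w^{(t)}\|$. By (B.3) and nonexpansiveness,
$$\mathcal D\le C\hat\eta\sum_{t<t_0}|\bar h^{(t)}|+C\hat\eta t_0\mathcal D+\tilde O(\sigma_0/\sqrt d).$$
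Hence $\mathcal D=o_P(\sigma_0)$. Then (C.1) gives $Z^{(t_0)}\le e^{-\log^2d}Z^{(0)}+O_P(\hat\eta t_0\sigma_0)$, so $\omega(Z^{(t_0)})^2=o_P(\sigma_0^2)$. It remains to find $r$ with $\bar h_r^{(t_0)}\ge2\sigma_0$.

Both $\bar w/\sigma_0$ and the iteration of Lemma 4.4 are Euler approximations of the Lipschitz equation $\dot a=-X^\top(Xa)_+$. From a common starting point, they differ at time $\theta$ of this equation by at most $Ce^{C\theta}(\gamma+o(1))\sqrt d$. After that time, $\bar w/\sigma_0$ moves by at most $Ce^{-c\theta}\sqrt d$, by (A.4). Choose $\theta$ large and then $\gamma$ small. Lemma 4.4 gives, w.h.p.,
$$\langle\bar w_r^{(t_0)},w_r^{(0)}\rangle\ge c_1\sigma_0^2d/2 .$$
For $r'\ne r$, independence gives $\langle\bar w_{r'}^{(t_0)},w_r^{(0)}\rangle=o_P(\sigma_0^2d)$. So the vectors $\bar w_r^{(t_0)}/(\sigma_0\sqrt d)$ have norms at most $2$ and pairwise distances at least $c$.

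By rotational invariance we may replace $j\hat\mu$ by $\mathsf g/\|\mathsf g\|$, with $\mathsf g\sim N(0,I_d)$ independent. The maximum inner product of these vectors with $\mathsf g$ has mean at least $c\sqrt{\log m_0}$ by Sudakov's inequality, and variance at most $4$. Therefore
$$\mathbb P\big(\max_{r\le m_0}\bar h_r^{(t_0)}<2\sigma_0\big)\le C/\log m_0+o(1).$$
Since $m\to\infty$, we may take $m_0$ arbitrarily large. ∎

### C.3 Stage 2 and proof of Theorem 3.2

*Part 1.* For $t<T_1$ we have $B\le2d^{-2\epsilon}\min\{1,\kappa^2/d\}$ and $P_j=\frac12+o(1)$. By induction, Proposition 4.3(2) gives $U=\tilde O(d^{-2\epsilon})$, so these iterates are regular.

By Propositions 4.5 and 4.3(3), some filter has $E^{(t)}\ge\sigma_0^2(1+c\hat\eta)^{t-t_0}$ for $t_0\le t<T_1$. Since $E\le1$ before $T_1$, we get $\hat\eta T_1=O(\log d)$.

If $\|w^{(t)}\|\ge1/d$, then Proposition 4.3(1) gives $\Gamma^{(t)}\ge c/d\gg\|w^{(0)}\|$. The same estimate then gives the first claim in (3.2). The second follows from $\cos^2(u_j,\mu)=\|u_j\|^2$ and Lemma 4.2.

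*Part 2: growth of the margins.* Define the nondecreasing quantities
$$S_j=\frac{s^2\|u_j\|^4}m\sum_r\Gamma_{j,r}^2 .$$
Whenever Proposition 4.3 applies, $|h-\|u_j\|^2\Gamma|\le4d^{-3/2}+d^{-\epsilon/3}\Gamma$. In particular $h_-\le4d^{-3/2}$, and
$$|M_j-S_j|\le Cd^{-\epsilon/3}(1+S_j),\qquad B\le C(1+S_{+1}+S_{-1}),$$
$$g=(1+o(1))\chi P_j\Gamma+O(d^{-3/2}).$$

Let $T$ be the first iteration at which either $\max_jS_j>\frac32C_0\log\log d$ or $\tau>\log^{C_0}d$. These bounds, Proposition 4.3(2) and $\kappa\ge d^{1/2+\epsilon}$ show inductively that all iterates before $T$ are regular. For $t<T$ they also give $P_j=\Theta(e^{-S_j})$ and
$$S_j^{(t+1)}-S_j^{(t)}=\hat\eta\big[\Theta(S_je^{-S_j})+O(1/d)\big]. \tag{C.7}$$
So $e^{S_j}\le1+C\tau\log\log d$ for $t\le T$. The first stopping criterion is therefore never met, and (3.2) extends to all $\tau\le\log^{C_0}d$.

While $S_j\le1$, we have $P_j\ge1/4$, and $E\le Cm$ for every filter of class $j$. By Propositions 4.5 and 4.3(3), $S_j$ exceeds $1$ by time $\tau=O(\log d)$. From then on, (C.7) increases $e^{S_j}$ by at least $c\hat\eta$ per step. For $\log^2d\le\tau\le\log^{C_0}d$, we conclude that
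$$c\tau\le e^{S_j}\le C\tau\log\log d,\qquad S_j=(1+o(1))\log\tau .$$
Every training margin equals $S_{y_i}+o(1)$, so $L_S=O(1/\tau)$. By (B.2), $R_S\le C\kappa(B+U)/d=o(1)$.

*Part 2: fresh data.* Condition on the training run and draw a new example. By the triangle inequality,
$$\bigg|\Big(\frac1m\sum_r\langle w_{j,r},\xi\rangle_+^2\Big)^{1/2}-\frac{\sqrt{S_j}}{s\|u_j\|^2}\langle u_j,\xi\rangle_+\bigg|\le\Big(\frac1m\sum_r\langle\Delta_{j,r},\xi\rangle^2\Big)^{1/2}.$$
The right side has mean square $o(1)$, by Proposition 4.3(1). Lemma 4.2 therefore gives the convergence in distribution
$$\frac{\chi s^2}{\log\tau}\,yf(W^{(t)},x)\Longrightarrow\chi s^2+G_+^2-(G')_+^2 .$$
By (3.1), $-\chi\le\varrho\le1-2\chi$. So the limit has no atom at zero and $\mathrm{Err}(\alpha,s)>0$. This proves the test error formula.

On a misclassified example, $|\ell'|\ge1/2$ and $\frac1m\sum_{j,r}\langle w_{j,r},\xi\rangle_+^2\ge M_y\ge1$. Keeping only gradient components orthogonal to $\mu$ gives
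$$\|\nabla_Wf\|_F^2\ge\tfrac4m\big(\|\xi\|^2-\langle\xi,\hat\mu\rangle^2\big).$$
The right side is at least $2d/m$ with probability $1-o(1)$. Hence $R_D\ge\frac\kappa4(\mathrm{Err}(\alpha,s)-o(1))$. ∎

### C.4 Proof of Corollary 3.3

As $\alpha\downarrow0$, we have $\chi\to1$ and $\varrho\to-1$. This gives the first limit.

As $\alpha\uparrow2$, we have $\varrho\to1$, because $1$ is the only fixed point of $\mathsf k$. Put $\iota=\sqrt{(1-\varrho)/2}\ge\sqrt\chi$. Write $G',G=\sqrt{1-\iota^2}\,N_1\pm\iota N_2$ with independent standard Gaussians $N_1,N_2$. If $N_1<0$, the error event eventually fails. If $N_1>0$, it eventually reads
$$4\sqrt{1-\iota^2}\,N_1N_2>\chi s^2/\iota,$$
and the right side tends to zero. The limit is thus $\mathbb P(N_1>0,N_2>0)=1/4$.

Finally, the error event contains $\{G'>s\sqrt\chi,\,G\le0\}$ and is contained in $\{G'>s\sqrt\chi\}$. Since $\mathsf k(0)=1/\pi$, (3.1) gives $\varrho\le0$ when $\alpha\le2\pi/(1+\pi)$. In that case $\mathbb P(G\le0\mid G')\ge1/2$ on $\{G'>0\}$. ∎

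## D Analysis above capacity

### D.1 Proof of Lemma 4.6

The proof is a robust version of Wendel's (1962) sign counting. Each of the $2^n$ activation patterns supplies few candidate vectors, and each candidate has the required signs with probability close to $2^{-n}$.

By Lemma A.1, w.h.p. $Q$ takes values in a fixed interval $I=[c_2,C_2]$ with $c_2>0$. For $A\subseteq[n]$, let $X_A$ be the submatrix with rows in $A$. If $a$ is a unit vector and $A=\{i:\langle X_i,a\rangle>0\}$, then
$$\nabla Q(a)=2\big(X_A^\top X_A-Q(a)\big)a .$$

Fix a small $\iota\in(0,\beta/6)$. There is $\delta_0\in(0,c_2/4)$ such that w.h.p., for all $A$ and all $q\in I$, the matrix $X_A^\top X_A$ has at most $\iota d$ eigenvalues in $[q-2\delta_0,q+2\delta_0]$. Indeed, the Marchenko–Pastur densities with ratios in $[0,\alpha]$ are uniformly bounded on $[c_2/4,\infty)$. Also, a Lipschitz linear statistic of the singular values, divided by $d$, is $O(1/d)$-Lipschitz in the standard Gaussian matrix $\sqrt dX$. Deviations of constant size thus have probability $e^{-cd^2}$. A union bound over $A$ and finitely many test functions gives the claim.

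Set $\nu=\iota\delta_0$, and suppose that $a$ violates the lemma. Let $A$ be its active set. Choose $q$ within $\delta_0$ of $Q(a)$ from a fixed finite grid in $I$. The component of $a$ outside the spectral subspace of $[q-2\delta_0,q+2\delta_0]$ has norm at most $\iota$. The unit sphere of that subspace has an $\iota$-net of size at most $(3/\iota)^{\iota d}$. Some net point $a'$ is within $3\iota$ of $a$, and so
$$\|(X_Aa')_-\|\le C\iota,\qquad\|(X_{A^c}a')_+\|\le C\iota,\qquad|\langle a',\hat\mu\rangle|\ge\beta/2. \tag{D.1}$$

Now fix $A$ and $q$. Write $X_A=O_1\Sigma O_2^\top$, where $O_1,O_2$ are Haar orthogonal and $O_1,O_2,\Sigma,X_{A^c}$ are independent. Choose the net points in the form $a'=O_2v$, with $v$ depending only on $\Sigma$. Given $\Sigma$, the following three vectors are independent:

- $X_Aa'=O_1\Sigma v$, which is uniform on a sphere of radius at least $\sqrt{c_2/2}$;
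- $X_{A^c}a'$, which has law $N(0,I/d)$;
- $a'$, which is uniform on the unit sphere.

For $\mathsf g\sim N(0,I_k)$ with $k\le n$, Markov's inequality gives
$$\mathbb P(\|\mathsf g_-\|^2\le C\iota^2d)\le e^{C\iota d}\big(\mathbb Ee^{-(\mathsf g_1)_-^2/\iota}\big)^k\le2^{-k}e^{C'\sqrt\iota\,d}.$$
This bounds the second event in (D.1), with $k=n-|A|$. It bounds the first up to a factor $2$, with $k=|A|$, because the direction of $\mathsf g$ is independent of its norm and $\mathbb P(\|\mathsf g\|^2\le2k)\ge1/2$. The third event has probability at most $2e^{-\beta^2d/8}$.

Summing over sets, grid points and net points bounds the total probability by
$$2^n\cdot O(1)\cdot(3/\iota)^{\iota d}\cdot2^{-n}e^{C\sqrt\iota\,d}\,e^{-\beta^2d/8}.$$
This tends to zero when $\iota$ is small enough. ∎

### D.2 Proof of Theorem 3.4

While all filters have norm at most $2d^{-3/2}$, (B.3) gives
$$\big\|w^{(t+1)}-\big(w-\bar\gamma X^\top(Xw)_+\big)\big\|=o(\bar\gamma)\|w\|. \tag{D.2}$$
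By (A.2),
$$\|w-\bar\gamma X^\top(Xw)_+\|^2\le\|w\|^2-\bar\gamma\|(Xw)_+\|^2\le(1-c\bar\gamma)\|w\|^2 .$$
By induction, (D.2) holds at all iterations and $\|w^{(t)}\|\le e^{-c\bar\gamma t}\|w^{(0)}\|$, where $\bar\gamma t=\Theta(\kappa\tau)$. All training outputs and the population mean of $|f|$ are at most $C(B+U)=o(1)$. This proves part 1.

By (D.2), no filter reaches zero in finitely many steps. The function $Q$ is scale invariant, and its gradient is Lipschitz near the unit sphere. With $a=w/\|w\|$, we have $\langle\nabla Q(a),a\rangle=0$. Thus (D.2) gives
$$Q(w^{(t+1)})=Q(w^{(t)})-\tfrac{\bar\gamma}2\|\nabla Q(a^{(t)})\|^2+o(\bar\gamma).$$
Since $0\le Q\le C$, the average of $\|\nabla Q(a^{(t)})\|^2$ over any window of length at least $1/\hat\eta$ is at most $C/\omega+o(1)=o(1)$.

Fix $\beta>0$. By Markov's inequality and Lemma 4.6, $|\langle a^{(t)},\hat\mu\rangle|<\beta$ at all but an $o(1)$ fraction of the iterations in the window. The average squared cosine is therefore at most $\beta^2+o(1)$. Since $\beta$ is arbitrary, part 2 follows. ∎
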